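# Finite-Time Analysis of Neural Adaptive Temporal Difference Learning: Optimal Adaptation to Noise and Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Li and Wang proved that adaptive temporal difference (TD) learning with a deep ReLU network of width $m$ has squared error $\tilde O(\tau^2/\sqrt K+m^{-1/6})$ after $K$ steps of a Markov chain with mixing time $\tau$. Their faster rates require a decay condition on the semi-gradients. We add one factor to their stepsize accumulator and prove the high-probability bound
$$\tilde O\Big(\frac{\sigma+b\sqrt\tau}{\sqrt K}+\frac{\tau}{K}+\frac{b}{m^{1/6}}+\frac1{m^{1/3}}\Big),$$
where $\sigma$ is the noise level and $b$ is the Bellman residual at the solution. The method uses one transition per step and knows none of $\sigma,b,\tau$. It needs no decay or eigenvalue condition. A minimax lower bound matches all the terms involving $K$, up to logarithms. For the unmodified algorithm we prove the same bound with $\tau^2$ in place of $\tau$, which already improves the earlier rate. A linear example shows that this square cannot be removed.

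## 1 Introduction

TD learning estimates the value function of a policy from a single trajectory. On large state spaces the estimate is usually a neural network trained with an adaptive stepsize. Sun, Li and Wang [21] analysed the scheme
$$\mathbf m^k=\beta\mathbf m^{k-1}+(1-\beta)\mathbf g^k,\qquad v^k=v^{k-1}+\|\mathbf g^k\|^2,\qquad \theta^{k+1}=\mathrm{Proj}_{\mathbf V}\big(\theta^k-\eta\,\mathbf m^k/\sqrt{v^k}\big),\tag{1}$$
where $\mathbf g^k$ is the stochastic semi-gradient and $\mathbf V$ is a neighbourhood of the initialization. With their choice of parameters, their main theorem bounds the expected squared error of the best iterate by
$$\tilde O\big(\tau^2K^{\alpha/2-1}+m^{-1/6}\big).\tag{2}$$
Here $\alpha$ is an assumed growth exponent of $v^k$. Only $\alpha=1$ is guaranteed.

This paper determines which properties of the problem govern the rate. The TD error at the solution is the sum of a martingale noise of size $\sigma$ and a Bellman residual of size $b$. At order $K^{-1/2}$, only the residual pays for slow mixing. Scheme (1) adapts to $\sigma$, but its dependence on $\tau$ is not optimal. We repair this by using
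$$v^k=(1+c\,p^k)\,v^{k-1}+\|\mathbf g^k\|^2,\tag{3}$$
where $p^k$ measures the distance from $\theta^k$ to its moving averages on $O(\log K)$ time scales.

### 1.1 Related Works

**TD with Markovian samples.** Bhandari et al. [4] proved the eigenvalue-free rate $\tau/\sqrt K$ for projected linear TD. Dorfman and Levy [8] obtained $\sqrt{\tau/K}$ in expectation, without knowing $\tau$, by combining AdaGrad with multilevel Monte Carlo batches. Lee and Orabona [13] obtain $\min\{\tau/\sqrt K,\tau^2/(\nu K)\}$ with high probability and without projection. Here $\nu$ is the smallest eigenvalue of the feature covariance, and their stepsize depends on $\tau$. The last-iterate bounds of [16] avoid such tuning, at an exponential cost in the mixing parameter. An eigenvalue-free $1/K$ rate is known for linear TD with i.i.d. samples [12]. Our bounds are instead uniform in the dimension.

The distinction between noise and misspecification is known for least squares [17]. Duan and Wainwright [9] found a variance of the form "noise plus mixing time times residual" for batch kernel TD estimators. We attain this form online, with a nonlinear model and without tuning to these quantities.

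**TD with deep learning.** Two-layer networks are studied in [5, 6] and deep ReLU networks in [21, 25]. The latter two papers have the width error $m^{-1/6}$. For smooth activations, Tian et al. [23] obtain the width error $m^{-1/2}$. Ke et al. [11] also use smooth activations and obtain the statistical error $\tau/(\nu^2K)$, with a stepsize that depends on the smallest nonzero eigenvalue $\nu$.

The table compares eigenvalue-free bounds for a fixed discount factor, omitting logarithms.

| Result | Model | Squared error | Needs $\tau$ | Over the samples |
|---|---|---|---|---|
| [21], $\alpha=1$ | deep ReLU | $\tau^2/\sqrt K+m^{-1/6}$ | no | expectation |
| [8] | linear | $\sqrt{\tau/K}$ | no | expectation |
| [13] | linear, unprojected | $\tau/\sqrt K$ | yes | high probability |
| Theorem 1, scheme (1) | deep ReLU | $(\sigma+b\tau)/\sqrt K+\tau^2/K+bm^{-1/6}+m^{-1/3}$ | no | high probability |
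| Theorem 1, rule (3) | deep ReLU | $(\sigma+b\sqrt\tau)/\sqrt K+\tau/K+bm^{-1/6}+m^{-1/3}$ | no | high probability |

### 1.2 Differences from Existing Works, and Technical Challenges

A small error along the trajectory implies a small stationary error if the iterates move little during a mixing time. AdaGrad controls only the sum of squared one-step movements, and passing to lag $\tau$ costs a factor $\tau^2$. Rule (3) controls all lags at once and costs a factor $\tau$. The main difficulty is to prove that it never makes the stepsize too small.

Several ingredients come from earlier work:

- Ene et al. [10] use a multiplicative accumulator driven by one-step movement.
- Pathwise analysis of TD goes back to [19], and [22] combines regret with stability for policy evaluation.
- The self-bounding argument for AdaGrad appears in [15], and our treatment of momentum follows [2].
- Past iterates serve as comparators in [20].
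- The delayed martingale argument follows [1]. A fixed delay is also used in [21].

### 1.3 Our Contributions

- We replace the decay condition of [21] by the problem quantities $\sigma$ and $b$, and show that rule (3) adapts to the mixing time (Theorem 1). Our analysis implies (2) for every $\alpha$ (Proposition 2).
- We show that $\tilde O(\sigma^2/\epsilon^2+\tau/\epsilon)$ samples and width $\tilde O(\epsilon^{-3})$ learn the value function to squared error $\epsilon$, up to the approximation error (Proposition 1). The width in [21, 25] is of order $\epsilon^{-6}$. At an interior solution, the same run also has statistical error $\tilde O(\tau/(\nu K))$ (Proposition 3).
- We prove that our joint dependence on $\sigma,b,\tau,K$ is minimax optimal (Theorem 2), and that scheme (1) can need order $\tau^2$ steps on a noiseless linear problem (Proposition 4).

## 2 Preliminaries

**Notation.** $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$. We put $H=1/(1-\gamma)$. The symbols $\tilde O$ and $\lesssim$ hide constants that depend on the parameters $L,R,\beta,\kappa$ defined below. They also hide powers of logarithms of $K,m,|\mathcal X|,1/\delta$ and $1/(D^2v^0)$. A subscript $\gamma$ means that powers of $H$ are hidden as well.

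### 2.1 Markov Decision Process

Fix a policy $\pi$ and a discount factor $\gamma\in(0,1)$. The state-action pairs $x_1,x_2,\dots$ form a Markov chain on a finite set $\mathcal X$, with transition matrix $P$ and any initial law. Given the past, the law of the reward and next pair $(r_k,x_{k+1})$ depends only on $x_k$. The action-value function solves $(I-\gamma P)Q_\pi=\mathbb E[r_k\mid x_k=\cdot\,]$.

**Assumption 1.** We have $|r_k|\le1$. The chain has a stationary law $\mu$ and a finite mixing time $\tau=\min\{t\ge1:\max_x\|P^t(x,\cdot)-\mu\|_{\rm TV}\le1/4\}$.

This follows from Assumption 1 of [21]. After $j\tau$ steps the distance to $\mu$ is at most $2^{-j}$ [14, Section 4.5]. We write $o_k=(x_k,r_k,x_{k+1})$, and $\mathbb E_\mu$ for the mean over a stationary transition $o=(x,r,x')$.

### 2.2 Neural Temporal Difference Learning

**Assumption 2.** The features $\phi(x)\in\mathbb R^d$ have unit norm.

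As in [21], the network has width $m$ and $L\ge2$ weight matrices:
$$f(\theta;x)=\sqrt m\,\mathbf W_L[\mathbf W_{L-1}\cdots[\mathbf W_1\phi(x)]_+\cdots]_+ .$$
The entries of $\theta^{\rm init}$ are independent $N(0,1/m)$ variables, independent of the trajectory. For a constant $R>0$ let
$$\mathbf V=\{\theta:\|\mathbf W_l-\mathbf W_l^{\rm init}\|\le R/\sqrt m\text{ for all }l\}.$$
This set has diameter $D=2R\sqrt{L/m}$. The semi-gradient is
$$\mathbf g^k=\Delta_k\nabla f(\theta^k;x_k),\qquad \Delta_k=f(\theta^k;x_k)-r_k-\gamma f(\theta^k;x_{k+1}).$$
Let $\hat f$ be the linearization of $f$ in $\theta$ at $\theta^{\rm init}$, and let
$$\mathbf h(\theta)=\mathbb E_\mu\big[(\hat f(\theta;x)-r-\gamma\hat f(\theta;x'))\nabla f(\theta^{\rm init};x)\big].$$

**Definition 1 ([5]).** A point $\theta^*\in\mathbf V$ is an approximate stationary point if $\langle\mathbf h(\theta^*),\theta-\theta^*\rangle\ge0$ for all $\theta\in\mathbf V$. We write $f^*=\hat f(\theta^*;\cdot)$.

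Such a point exists by Brouwer's theorem. Since $P$ is nonexpansive on $L^2(\mu)$,
$$\langle\mathbf h(\theta)-\mathbf h(\theta'),\theta-\theta'\rangle\ge(1-\gamma)\|\hat f(\theta)-\hat f(\theta')\|_\mu^2.\tag{4}$$
Hence $f^*$ is unique in $L^2(\mu)$.

**Definition 2.** Let $\zeta_k=f^*(x_k)-r_k-\gamma f^*(x_{k+1})$. Denote its conditional mean and variance given $x_k=x$ by $b_*(x)$ and $\sigma_*(x)^2$. The *residual* is $b=\|b_*\|_\mu$ and the *noise level* is $\sigma=\|\sigma_*\|_\mu$.

### 2.3 Neural Adaptive Temporal Difference Learning

**Algorithm 1.** The parameters are $K\ge2$, $\beta\in[0,1)$, $\eta=\kappa D$ with $\kappa>0$, $v^0\in(0,D^{-2}]$ and $c\ge0$. Put $J=1+\lceil\log_2K\rceil$ and $n_{k,j}=\min\{2^j,(k+1)/2\}$ for $0\le j<J$. Start from $\mathbf m^0=0$ and $\theta^1=\mathbf z_j^0=\theta^{\rm init}$. For $k=1,\dots,K$:

1. Compute
$$p^k=\frac1{JD^2}\sum_{j=0}^{J-1}\frac{\|\theta^k-\mathbf z_j^{k-1}\|^2}{n_{k,j}},\qquad \mathbf z_j^k=\mathbf z_j^{k-1}+\frac{\theta^k-\mathbf z_j^{k-1}}{n_{k,j}}.$$
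2. Observe $o_k$, compute $\mathbf g^k$, and update $v^k$ by (3).
3. Update $\mathbf m^k$ and $\theta^{k+1}$ as in (1).

Return $\bar\theta=K^{-1}\sum_{k\le K}\theta^k$.

For $c=0$ the iterates are exactly those of [21]. For $c>0$ the extra cost is $J$ moving averages. The radius and $\eta$ are of order $m^{-1/2}$, as in (2).

### 2.4 Some Useful Properties

The next lemma is a fixed-depth version of the perturbation bounds of [3]. We include a proof for the present initialization.

**Lemma 1.** Let $\ell=\log(2m|\mathcal X|/\delta)$. There is $C=C(L,R)$ such that, if
$$m\ge\max\{d,C\ell^3\},\tag{5}$$
then with probability at least $1-\delta$, for all $x\in\mathcal X$ and $\theta\in\mathbf V$,
$$|f(\theta^{\rm init};x)|\le C\sqrt\ell,\qquad \sqrt m/C\le\|\nabla f(\theta;x)\|\le C\sqrt m,$$
$$\|\nabla f(\theta;x)-\nabla f(\theta^{\rm init};x)\|\le Cm^{1/3}\sqrt\ell,\qquad |f(\theta;x)-\hat f(\theta;x)|\le Cm^{-1/6}\sqrt\ell .$$

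On this event $\sigma$ and $b$ are $\tilde O(1)$.

## 3 Main Results

### 3.1 Roadmap

- **Step 1.** We bound the movement of the iterates over a mixing time, on every trajectory (Lemma 2). This lets us exchange sums along the trajectory for stationary means (Lemmas 3 and 4).
- **Step 2.** An identity along the trajectory bounds the accumulated error in terms of $\sqrt{v^K}$.
- **Step 3.** We use each moving average as a comparator in the regret inequality. This bounds $\sqrt{v^K}$ by a small multiple of the accumulated error plus the target rate, and the two bounds close.

### 3.2 Finite-Time Analysis of Neural Adaptive TD

We treat two values of $c$ together. Put
$$\tau_c=\tau^2\ \text{ if }c=0,\qquad \tau_c=H\tau\ \text{ if }c=(1-\gamma)/50 .$$

**Theorem 1.** Let Assumptions 1 and 2 and condition (5) hold, and let $c\in\{0,(1-\gamma)/50\}$. With probability at least $1-2\delta$ over the initialization and the trajectory,
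$$\frac1K\sum_{k=1}^K\|\hat f(\theta^k)-f^*\|_\mu^2\lesssim H\left(\frac{\sigma+b\sqrt{\tau_c}}{\sqrt K}+\frac{\tau_c+H}{K}+\frac b{m^{1/6}}+\frac H{m^{1/3}}\right).\tag{6}$$
The same bound holds for $\|f(\bar\theta)-f^*\|_\mu^2$.

The left side of (6) is at least the error of the best iterate. The proof uses only the bounds (7) below. It therefore also covers the centred network $f(\theta)-f(\theta^{\rm init})$, and linear models, for which the width terms vanish.

The next three propositions hold under the hypotheses of Theorem 1, with the same probability. The first concerns the true value function.

**Proposition 1.** Let $\varepsilon_{\rm app}=\min_{\theta\in\mathbf V}\|\hat f(\theta)-Q_\pi\|_\mu$. Then $b\le2\varepsilon_{\rm app}$, and
$$\|f(\bar\theta)-Q_\pi\|_\mu^2\le3H\varepsilon_{\rm app}^2+\tilde O_\gamma\Big(\frac\sigma{\sqrt K}+\frac{\tau_c}K+\frac1{m^{1/3}}\Big).$$

The second explains the decay condition of [21]. It can hold with $\alpha<1$ over a long run only if the problem has almost no noise and almost no residual.

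**Proposition 2.** We have $K(\sigma^2+b^2)\lesssim_\gamma v^K/m+\tau_c+Km^{-1/3}$. In particular, suppose that $v^K\lesssim(mK)^\alpha$ with $\alpha\in(0,1]$, as in Condition 1 of [21]. Then the left side of (6) is
$$\tilde O_\gamma\big(\sqrt{\tau_c}\,K^{\alpha/2-1}+\tau_c/K+m^{-1/6}\big).$$

Thus the factor $\tau^2$ in front of $K^{\alpha/2-1}$ in (2) becomes $\tau$ for the original algorithm, and $\sqrt\tau$ under rule (3).

The third shows that the algorithm benefits from curvature without knowing it.

**Proposition 3.** Let $\nu$ be the smallest nonzero eigenvalue of $m^{-1}\mathbb E_\mu[\nabla f(\theta^{\rm init};x)\nabla f(\theta^{\rm init};x)^\top]$. If $\mathbf V$ contains the ball of radius $\varrho D$ around $\theta^*$, then
$$\|\hat f(\bar\theta)-f^*\|_\mu^2\lesssim_\gamma\frac1{\varrho^2\nu}\Big(\frac{\tau_c}K+\frac1{m^{1/3}}\Big).$$

### 3.3 Lower Bounds

We state the minimax bound for the centred network, so that the hard problems do not depend on the random initial output.

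**Theorem 2.** There are $c_1,C_1>0$, depending only on $\gamma,L,R$, with the following property. Let $K,\tau_0\ge2$ be integers, $\sigma_0,b_0\in[0,1]$, $d=2K+2$ and $m\ge C_1K^2\log(K/\delta)$. With probability at least $1-\delta$ over the initialization of the centred network, the following holds. For every estimator $\tilde f$ that uses the features and rewards of $K$ transitions, there is a problem satisfying Assumptions 1 and 2, with $\tau\le\tau_0$, $\sigma\le\sigma_0$ and $b\le b_0$, on which
$$\mathbb E\|\tilde f\circ\phi-f^*\|_\mu^2\ge c_1\min\Big\{1,\ \frac{\sigma_0+b_0\sqrt{\tau_0}}{\sqrt K}+\frac{\tau_0}K\Big\}.$$

For fixed $\gamma$ and a sufficiently large polynomial width, rule (3) is therefore minimax optimal up to logarithms. The next result shows why (1) has to be changed.

**Proposition 4.** Consider the linear model $f(\theta;x)=\langle\theta,\phi(x)\rangle$ on the centred disc of diameter one in $\mathbb R^2$. Run Algorithm 1 with $\theta^1=0$, $\eta=v^0=1$ and $\beta=c=0$. For each $n\ge2$ there is a problem with $\sigma=b=0$ and $\tau=O(n)$ such that, on every trajectory,
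$$\|f(\theta^k)-f^*\|_\mu^2\ge1/256\qquad\text{for all }k\le(1-\gamma)n^2/6000 .$$

On the same problem and horizon, Theorem 1 gives average error $\tilde O_\gamma(1/n)$ for $c=(1-\gamma)/50$.

## 4 Conclusions

Monitoring the iterates on all dyadic time scales makes neural adaptive TD optimal in the noise, the residual, the mixing time and the sample size simultaneously. We do not claim that the width terms or the powers of $H$ are optimal, and our constants may grow exponentially with the depth. Proposition 4 is proved for a linear model only. Three questions remain: 1) Does its obstruction also occur for wide ReLU networks? 2) Does the last iterate satisfy (6)? 3) Can the $J$ moving averages be replaced by a bounded number?

# Supplementary Materials

## A Other Technical Lemmas

Fix an initialization in the event of Lemma 1. Rescale by
$$u_k=\frac{\theta^k-\theta^{\rm init}}D,\qquad g_k=D\mathbf g^k,\qquad \mathbf m_k=D\mathbf m^k,\qquad v_k=D^2v^k,\qquad \lambda_k=\frac{\sqrt{v_k}}\kappa .$$
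Let $U,u^*,\bar u,z_{k,j}$ be the images of $\mathbf V,\theta^*,\bar\theta,\mathbf z^k_j$ under the first map. Then $U$ is convex with diameter one, $\lambda_k$ is nondecreasing, and $u_{k+1}=\mathrm{Proj}_U(u_k-\mathbf m_k/\lambda_k)$.

Write $F,\hat F$ for $f,\hat f$ in these coordinates, and $\psi(x)=\nabla F(0;x)$. By Lemma 1, on $U\times\mathcal X$ we have
$$|F|,\ |\hat F|,\ \|\nabla F\|\le B,\qquad |F-\hat F|\le\varepsilon,\qquad\|\nabla F-\psi\|\le\varepsilon,\tag{7}$$
with $1\le B\lesssim1$ and $\varepsilon\lesssim m^{-1/6}$.

Let $T=\tau\lceil\log_2K\rceil$. If $T\ge K$, the bounds involving $K$ in Section 3.2 follow from boundedness alone, so we assume $T<K$. Sums over $k$ run from $1$ to $K$ unless marked otherwise. Let $\mathcal F_k$ be generated by $x_1,o_1,\dots,o_{k-1}$. Then $u_k$ and $z_{k,j}$ are $\mathcal F_k$-measurable.

Let $\mathcal Z$ consist of the sequence $u=(u_k)$ and, if $c>0$, the $J$ sequences $(z_{k,j})_k$. Put $e(u';x)=\langle\psi(x),u'-u^*\rangle$ and $\xi_k=\zeta_k-b_*(x_k)$. For $z\in\mathcal Z$ define
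$$Y(z)=\sum_ke(z_k;x_k)^2,\qquad \bar Y(z)=\sum_k\|e(z_k)\|_\mu^2,\qquad N(z)=\sum_k\langle b_*,e(z_k)\rangle_\mu,$$
$$M(z)=\sum_{k>T}\|z_k-z_{k-T}\|^2,\qquad A=\Big(v_0+\sum_k\|g_k\|^2\Big)^{1/2}.$$
By Definition 1, the affine function $u'\mapsto\langle b_*,e(u')\rangle_\mu$ is nonnegative on $U$. The left side of (6) equals $\bar Y(u)/K$.

**Lemma 2.** The following hold on every trajectory.

(a) $\sum_k\|u_{k+1}-u_k\|^2\lesssim1$, and $\sum_k\langle g_k,u_k-u'\rangle\le\lambda_K/2+\tilde O(A)$ for all $u'\in U$.

(b) If $c>0$, then $(1-c)\lambda_K\le2c\max_j\sum_k\langle g_k,z_{k,j}-u_k\rangle+\tilde O(A)$.

(c) $M(z)\lesssim\tau_c$ for all $z\in\mathcal Z$.

(d) $\sum_k\chi(z_{k,j})\le2\sum_k\chi(u_k)$ for every $j$ and every nonnegative convex function $\chi$ on $U$.

**Lemma 3.** Let $z_k\in U$ be $\mathcal F_k$-measurable. Let $\Phi$ take values in a Euclidean space, with $\|\Phi\|\lesssim1$. With probability at least $1-\delta$,
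$$\Big\|\sum_{k>T}\big(\Phi(z_{k-T},o_k)-\mathbb E_\mu\Phi(z_{k-T},o)\big)\Big\|\lesssim\Big(\tau\sum_{k>T}\mathbb E_\mu\|\Phi(z_{k-T},o)\|^2\Big)^{1/2}+\tau .$$

**Lemma 4.** With probability at least $1-\delta$, the following hold for all $z\in\mathcal Z$.

(a) If $\chi(o_k)$ is any of $b_*(x_k),\sigma_*(x_k),\xi_k,\zeta_k$, then $\big|(\sum_k\chi(o_k)^2)^{1/2}-(K\,\mathbb E_\mu\chi^2)^{1/2}\big|\lesssim\sqrt\tau$.

(b) $|Y(z)^{1/2}-\bar Y(z)^{1/2}|\lesssim\sqrt{\tau_c}$.

(c) $|\sum_kb_*(x_k)e(z_k;x_k)-N(z)|\lesssim b\sqrt{K\tau_c}+\tau_c$.

(d) $|\sum_k\xi_k\langle\nabla F(u_k;x_k),z_k-u^*\rangle|\lesssim\sigma\sqrt K+\sqrt\tau$.

## B Proof of Theorem 1

Work on the event of Lemma 4. Put
$$\mathcal R=\sigma\sqrt K+b\sqrt{K\tau_c}+\tau_c+H+Kb\varepsilon+HK\varepsilon^2 .$$
We must show that $\bar Y(u)\lesssim H\mathcal R$. Write
$$y_k=e(u_k;x_k),\qquad y'_k=e(u_k;x_{k+1}),\qquad w_k=y_k-\gamma y_k',\qquad S=\sum_kw_k^2,\qquad Y=Y(u).$$
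By (7),
$$\Delta_k=w_k+\xi_k+b_*(x_k)+\epsilon_k,\qquad|\epsilon_k|\le2\varepsilon .\tag{8}$$
Since $\|g_k\|\le B|\Delta_k|$ and $v_0\le1$, Lemma 4(a) gives
$$A\lesssim\sqrt S+(\sigma+b+\varepsilon)\sqrt K+\sqrt\tau\lesssim\sqrt S+\mathcal R.\tag{9}$$

**Expanding the regret.** For $z\in\mathcal Z$ let
$$I(z)=\sum_k\langle g_k,z_k-u^*\rangle=\sum_k\Delta_k\langle\nabla F(u_k;x_k),z_k-u^*\rangle .$$
Substitute (8). Lemma 4(d) bounds the contribution of $\xi_k$. In the other terms, replace the inner product by $e(z_k;x_k)$, which differs from it by at most $\varepsilon$. Cauchy–Schwarz and Lemma 4(a),(c) give
$$\Big|I(z)-\sum_kw_ke(z_k;x_k)-N(z)\Big|\le\varepsilon\sqrt{KS}+2\varepsilon\sqrt{KY(z)}+\tilde O(\mathcal R)\le\frac S8+\frac{Y(z)}{4H}+\tilde O(\mathcal R).\tag{10}$$

**Bounding the error by $\lambda_K$.** We have the identity
$$2w_ky_k=w_k^2+y_k^2-\gamma^2y_k'^2 .$$
Also $|y'_k-y_{k+1}|\le B\|u_{k+1}-u_k\|$ and $|y_{K+1}|\le B$. Lemma 2(a) therefore gives $(\sum_ky_k'^2)^{1/2}\le\sqrt Y+\tilde O(1)$. From $(s+t)^2\le s^2/\gamma+Ht^2$ we get $\gamma^2\sum_ky_k'^2\le\gamma Y+\tilde O(H)$. Hence
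$$\sum_kw_ky_k\ge\frac S2+\frac Y{2H}-\tilde O(H).$$
With (10) this yields
$$I(u)\ge\frac{3S}8+\frac Y{4H}+N(u)-\tilde O(\mathcal R).\tag{11}$$
On the other hand, Lemma 2(a), (9) and Young's inequality give $I(u)\le\lambda_K/2+S/8+\tilde O(\mathcal R)$. Therefore
$$\mathcal E:=\frac S4+\frac Y{4H}+N(u)\le\frac{\lambda_K}2+\tilde O(\mathcal R).\tag{12}$$
All three terms of $\mathcal E$ are nonnegative.

**Bounding $\lambda_K$.** We claim that
$$\lambda_K\lesssim\sqrt S+\mathcal R.\tag{13}$$
If $c=0$, then $\lambda_K=A/\kappa$ and this is (9).

Let $c=1/(50H)$, and let $z$ be one of the moving averages. Lemma 2(d) gives $N(z)\le2N(u)$ and $\bar Y(z)\le2\bar Y(u)$. Two applications of Lemma 4(b) give $\sqrt{Y(z)}\le\sqrt{2Y}+\tilde O(\sqrt{\tau_c})$, so $Y(z)\le3Y+\tilde O(\tau_c)$. Since $\sum_kw_ke(z_k;x_k)\le S/4+Y(z)$, inequality (10) gives
$$I(z)\le\frac{3S}8+2Y(z)+N(z)+\tilde O(\mathcal R)\le\frac{3S}8+6Y+2N(u)+\tilde O(\mathcal R).$$
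Subtract (11) and use (12):
$$\sum_k\langle g_k,z_k-u_k\rangle\le6Y+N(u)+\tilde O(\mathcal R)\le24H\mathcal E+\tilde O(\mathcal R)\le12H\lambda_K+\tilde O(H\mathcal R).$$
Lemma 2(b) now gives $(1-c-24cH)\lambda_K\lesssim A+\mathcal R$. Since $c+24cH\le1/2$, claim (13) follows from (9).

**Conclusion.** By (12) and (13), $\mathcal E\lesssim\sqrt{\mathcal E}+\mathcal R$. Since $\mathcal R\ge1$, we obtain
$$\mathcal E,\ S,\ \lambda_K,\ A\ \lesssim\ \mathcal R.\tag{14}$$
Lemma 4(b) gives $\bar Y(u)\le2Y+\tilde O(\tau_c)\lesssim H\mathcal R$, which is (6). Finally, convexity and (7) give $\|f(\bar\theta)-f^*\|_\mu^2\le2\varepsilon^2+2\bar Y(u)/K$. ∎

## C Proofs of Propositions 1–3

### C.1 Proof of Proposition 1

We use a variant of the approximation argument in [24]. Let $q=f^*-Q_\pi$, so that $b_*=(I-\gamma P)q$. Definition 1 gives $\langle b_*,q\rangle_\mu\le\langle b_*,\hat f(\theta)-Q_\pi\rangle_\mu$ for all $\theta\in\mathbf V$. Hence
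$$b^2+(1-\gamma^2)\|q\|_\mu^2\le b^2+\|q\|_\mu^2-\gamma^2\|Pq\|_\mu^2=2\langle b_*,q\rangle_\mu\le2b\,\varepsilon_{\rm app}.$$
It follows that $b\le2\varepsilon_{\rm app}$ and $\|q\|_\mu^2\le H\varepsilon_{\rm app}^2$.

Now $\|f(\bar\theta)-Q_\pi\|_\mu^2\le2\|q\|_\mu^2+2\|f(\bar\theta)-f^*\|_\mu^2$. Apply Theorem 1 to the last term. By Young's inequality, the terms containing $b$ contribute at most $\varepsilon_{\rm app}^2+\tilde O_\gamma(\tau_c/K+m^{-1/3})$. ∎

### C.2 Proof of Proposition 2

Put $Z^2=K(\sigma^2+b^2)=K\,\mathbb E_\mu\zeta^2$ and $G^2=\tau_c+K\varepsilon^2$. Then $\mathcal R\lesssim_\gamma ZG+G^2$. The lower bound on the gradient in Lemma 1 gives $\sum_k\Delta_k^2\lesssim v^K/m$. By Lemma 4(a), (8) and (14),
$$Z^2\lesssim\sum_k\Delta_k^2+S+G^2\lesssim_\gamma v^K/m+ZG+G^2 .$$
Hence $Z^2\lesssim_\gamma v^K/m+G^2$, which is the first claim. Under the decay condition this gives $\sigma+b\lesssim_\gamma K^{(\alpha-1)/2}+\sqrt{\tau_c/K}+\varepsilon$. Substitute this in the first term of (6), and use $b\lesssim1$ in the third. ∎

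### C.3 Proof of Proposition 3

Since $\varrho\le1$ and $\nu\lesssim1$, we may assume that $\tau_c\le K$. Then $\mathcal R\lesssim_\gamma\sqrt{K\tau_c}+K\varepsilon$. By Lemma 2(a), (11) and (14), every $u'\in U$ satisfies
$$\sum_k\langle g_k,u^*-u'\rangle=\sum_k\langle g_k,u_k-u'\rangle-I(u)\lesssim\mathcal R .$$
Maximizing over the ball of radius $\varrho$ around $u^*$ gives $\|\sum_kg_k\|\lesssim\mathcal R/\varrho$.

Let $\Phi(u',o)=(\hat F(u';x)-r-\gamma\hat F(u';x'))\psi(x)$ and $h(u')=\mathbb E_\mu\Phi(u',o)$. The map $\Phi$ is affine and $2B^2$-Lipschitz in $u'$, and $\|g_k-\Phi(u_k,o_k)\|\lesssim\varepsilon$. Include Lemma 3 for this $\Phi$ in the union bound. Then
$$\Big\|\sum_kg_k-Kh(\bar u)\Big\|\lesssim K\varepsilon+\sqrt{KM(u)}+\sqrt{K\tau}+\tau .$$
By Lemma 2(c), $\|h(\bar u)\|\lesssim_\gamma(\sqrt{\tau_c/K}+\varepsilon)/\varrho$.

The vector $h(\bar u)$ lies in the range of $\mathbb E_\mu\psi\psi^\top$, whose smallest nonzero eigenvalue is $4LR^2\nu$. By (4) and Definition 1,
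$$(1-\gamma)\|e(\bar u)\|_\mu^2\le\langle h(\bar u),\bar u-u^*\rangle\le\|h(\bar u)\|\,\|e(\bar u)\|_\mu\big/\sqrt{4LR^2\nu}.$$
The claim follows. ∎

## D Proofs of the Lower Bounds

### D.1 Proof of Theorem 2

**Representable functions.** We use the $d$ coordinate vectors as features. Consider the Gram matrix of their outputs in a hidden layer at initialization. Given the earlier layers, each entry is a mean of $m$ independent copies of $[G]_+[G']_+$. Here $(G,G')$ is centred Gaussian, with covariance read from the previous Gram matrix.

The mean $\mathbb E[G]_+[G']_+$ is locally Lipschitz in a nonsingular covariance. For equal variances and correlation below one, it lies in $[0,\mathbb E[G]_+^2)$. Apply Bernstein's inequality layer by layer. With probability at least $1-\delta$, the last Gram matrix is entrywise within $C\sqrt{\log(K/\delta)/m}$ of
$$2^{1-L}\big((1-\rho)I+\rho\mathbf 1\mathbf 1^\top\big),$$
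where $\rho\in[0,1)$ and $C$ depend only on $L$. For large $C_1$, its smallest eigenvalue is at least $2^{-L}(1-\rho)$.

By changing only $\mathbf W_L$ within $\mathbf V$, we can therefore realize every vector of values $q$ with
$$\|q\|\le a:=\min\big\{1,R\sqrt{2^{-L}(1-\rho)}\big\}.$$
If the stationary TD error of such a $q$ has mean zero given the current feature, then $f^*=q$.

We may assume that $\tau_0\le K$, and it suffices to prove each of the three terms separately. All chains below start from $\mu$. At each step they are redrawn from $\mu$ with probability $p$, and otherwise stay put. Their distance to $\mu$ after $t$ steps is at most $(1-p)^t$.

**The term $\tau_0/K$.** Take two states with distinct features, $\mu(2)=\tau_0/(8K)$ and $p=2/\tau_0$. Let $q(1)=0$, $q(2)=\pm a/2$ and $r_k=q(x_k)-\gamma q(x_{k+1})$. Then $f^*=q$, $\sigma=b=0$ and $\tau\le\tau_0$.

State 2 is seen with probability at most $\mu(2)(1+pK)<1/2$. When it is not seen, the data do not depend on the sign. For one of the two signs the risk is thus at least $\mu(2)a^2/8$.

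**The other two terms.** Let $(s_0,p)$ be either $(\sigma_0,1)$ or $(b_0,\min\{1,2/(\tau_0-1)\})$, and put $N=1+pK$. The term to be proved has order $s_0/\sqrt N$. If $s_0<N^{-1/2}$, it is $O(\tau_0/K)$ and we are done. Otherwise set
$$n=\lfloor\sqrt N/s_0\rfloor\in[1,N],\qquad t=\tfrac14\sqrt{n/N},\qquad s=\frac{as_0}{2H}.$$

The states are pairs $(i,\varsigma)$ with $i\in\{\pm1,\dots,\pm n\}$ and $\varsigma=\pm1$. The feature identifies $i$, and the reward is $s\varsigma$. For signs $\omega_i=-\omega_{-i}$, let $\mu(i,\varsigma)=(1+t\omega_i\varsigma)/(4n)$. The values
$$q_i=\frac{st\,\omega_i}{1-\gamma+\gamma p}$$
have mean TD error zero given $i$. They satisfy $st\le|q_i|\le Hst$ and $\|q\|^2\le2nH^2s^2t^2\le a^2$. Hence $f^*=q$, and $|\zeta_k|\le s+2Hst\le s_0$.

We describe the same data by a different state in each case.

- If $s_0=\sigma_0$ and $p=1$, take $i$ as the state and regard the reward as random. Then $\tau=1$, $b=0$ and $\sigma\le\sigma_0$.
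- In the other case, take two consecutive pairs as the state, with the feature and reward of the first. Then $\zeta_k$ is a function of the state. Hence $\sigma=0$ and $b\le b_0$, while $\tau\le(\tau_0-1)+1$.

We finish with Assouad's argument. Reveal the redraw times and the drawn states to the estimator. The expected number of draws is $N$. Flipping one sign therefore gives a Kullback–Leibler divergence of
$$\frac Nn\,t\log\frac{1+t}{1-t}\le\frac{4Nt^2}n=\frac14 .$$
By Pinsker's inequality, under the uniform prior the estimate at each $i$ fails to have the sign $\omega_i$ with probability at least $1/4$. The risk is therefore at least
$$\frac{s^2t^2}4\ge\frac{a^2s_0}{512H^2\sqrt N}.\qquad∎$$

### D.2 Proof of Proposition 4

We use the chain on $\mathbb Z_{2n}$ that moves from $x$ to $x+1$ with probability $1-1/n$, and to $-x$ otherwise. Its stationary law is uniform and its mixing time is $O(n)$ [7, Theorem 1].

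Let $|x|$ be the distance to $0$ on the cycle, and let $t$ be the angle $\pi/n$. Set
$$\phi(x)=(\cos t|x|,\sin t|x|),\qquad x_1=0,\qquad\theta^*=(0,1/8),\qquad r_k=\langle\phi(x_k)-\gamma\phi(x_{k+1}),\theta^*\rangle .$$
Then $\sigma=b=0$ and $\|\phi(x_{k+1})-\phi(x_k)\|\le t$. Since $|x|$ is uniform modulo $n$, we have $\mathbb E_\mu\phi\phi^\top=I/2$.

Put $E_k=\theta^k-\theta^*$ and $y_k=\langle\phi(x_k),E_k\rangle$. We show by induction that
$$\big|\|E_k\|^2-\tfrac1{64}\big|\le4(k-1)Ht^2,\qquad|y_k|\le Ht,\qquad v^{k-1}\le1+4(k-1)t^2 .$$
These hold for $k=1$. Suppose that they hold for some $k\le1/(512Ht^2)$. Then $\|E_k\|\le1/6$, so $|\Delta_k-y_k/H|\le t/6$ and $|\Delta_k|\le7t/6$. Hence $v^k\le1+4kt^2$, and $\eta_k=(v^k)^{-1/2}\in[1/2,1]$.

The unprojected update $E_k-\eta_k\Delta_k\phi(x_k)$ changes the squared norm by at most $2|\Delta_ky_k|+\Delta_k^2\le4Ht^2$. Its norm is thus at most $1/6$, so the projection is inactive. Finally,
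$$|y_{k+1}|\le|y_k-\eta_k\Delta_k|+t/6\le(1-\eta_k/H)Ht+t/3\le Ht .$$
This completes the induction. Since $512\pi^2<6000$, the error is $\|E_k\|^2/2\ge1/256$ throughout the stated range. ∎

## E Proofs of Technical Lemmas

### E.1 Proof of Lemma 1

In this proof $C$ depends only on $L$ and $R$, and a superscript $0$ marks the initialization. Let $h_0=\phi(x)$, $a_l=\mathbf W_lh_{l-1}$, $h_l=[a_l]_+$ and $\Lambda_l=\mathrm{diag}(1\{a_l>0\})$ for $l<L$. Let $\mathbf p_L=1$, $\mathbf q_l=\mathbf W_{l+1}^\top\mathbf p_{l+1}$ and $\mathbf p_l=\Lambda_l\mathbf q_l$. Then $\nabla_{\mathbf W_l}f=\sqrt m\,\mathbf p_lh_{l-1}^\top$.

Given the earlier layers, $a_l^0\sim N(0,\|h_{l-1}^0\|^2I/m)$. Gaussian and binomial tail bounds show that, with probability at least $1-\delta/2$, the following hold for all $x$ and $l$:

- $\|\mathbf W_l^0\|_{\rm op}\le3$ and $|f(\theta^{\rm init};x)|\le C\sqrt\ell$;
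- $\|h_l^0\|\ge\|h_{l-1}^0\|/2$ and $\|h_l^0\|_\infty\le C\sqrt{\ell/m}$;
- at most $Cm^{2/3}$ coordinates of $a_l^0$ have modulus at most $m^{-5/6}$.

Let $\mathbf n=h_l^0/\|h_l^0\|$. Given the first $l$ layers, the matrix $\mathbf W_{l+1}^0(I-\mathbf n\mathbf n^\top)$ is independent of $\mathbf W^0_{l+1}\mathbf n$ and of the later layers. The latter determine $\mathbf p_{l+1}^0$. Thus $\mathbf q_l^0$ is the sum of $\mathbf n\langle\mathbf W_{l+1}^0\mathbf n,\mathbf p_{l+1}^0\rangle$ and a conditionally centred Gaussian vector with coordinate variances at most $\|\mathbf p_{l+1}^0\|^2/m$. Outside a further event of probability $\delta/2$, we get $\|\mathbf q_l^0\|_\infty\le C\sqrt{\ell/m}$ for all $x$ and $l$.

Now let $\theta\in\mathbf V$. Forward induction gives $\|a_l-a_l^0\|\le Cm^{-1/2}$, and the same bound for $h_l-h_l^0$. If a coordinate changes its activation, then either its initial modulus is at most $m^{-5/6}$, or it has moved by at least $m^{-5/6}$. So at most $Cm^{2/3}$ activations change, and
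$$\|\mathbf p_l-\mathbf p_l^0\|\le\|(\Lambda_l-\Lambda_l^0)\mathbf q_l^0\|+\|\mathbf q_l-\mathbf q_l^0\|\le Cm^{-1/6}\sqrt\ell+C\|\mathbf p_{l+1}-\mathbf p_{l+1}^0\|+Cm^{-1/2}.$$
Backward induction gives the bound on the change of the gradient. The operator norms give $\|\nabla f\|\le C\sqrt m$, and the last layer gives $\|\nabla f\|\ge\sqrt m\|h_{L-1}\|\ge\sqrt m/C$.

Along the segment from $\theta^{\rm init}$ to $\theta$, every preactivation is piecewise polynomial. On each piece it either vanishes identically or has finitely many zeros. The chain rule therefore holds outside a finite set. Integrating along the segment gives $|f-\hat f|\le CDm^{1/3}\sqrt\ell$, which is the last claim. ∎

### E.2 Proof of Lemma 2

Jensen's inequality gives $\|\mathbf m_k\|^2\le(1-\beta)\sum_{i\le k}\beta^{k-i}\|g_i\|^2$. Hence $\sum_kt_k\|\mathbf m_k\|^2\le\sum_kt_k\|g_k\|^2$ for all nonincreasing weights $t_k\ge0$. Moreover $\kappa^2\lambda_k^2\ge v_0+\sum_{i\le k}\|g_i\|^2$ and $A^2\le1+9KB^4$. Comparison with integrals gives
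$$\sum_k\|\mathbf m_k\|^2\le A^2,\qquad\sum_k\frac{\|\mathbf m_k\|^2}{\lambda_k}\le2\kappa A,\qquad\sum_k\frac{\|\mathbf m_k\|^2}{\lambda_k^2}\le\kappa^2\log\frac{A^2}{v_0}\lesssim1.\tag{15}$$
We have $g_k-\mathbf m_k=\frac\beta{1-\beta}(\mathbf m_k-\mathbf m_{k-1})$. Summation by parts shows that, whenever $\|q_k\|\le1$,
$$\Big|\sum_k\langle g_k-\mathbf m_k,q_k\rangle\Big|\le\frac{\beta A}{1-\beta}\Big(1+\sum_{k<K}\|q_{k+1}-q_k\|^2\Big)^{1/2}.\tag{16}$$
The projection is nonexpansive, so for every $u'\in U$,
$$\lambda_k\big(\|u_{k+1}-u'\|^2-\|u_k-u'\|^2\big)\le2\langle\mathbf m_k,u'-u_k\rangle+\|\mathbf m_k\|^2/\lambda_k.\tag{17}$$
We also use that $\sum_k\lambda_k(a_k-a_{k+1})\le\lambda_K$ for all $a_k\in[0,1]$.

**(a)** The first claim follows from (15), since $\|u_{k+1}-u_k\|\le\|\mathbf m_k\|/\lambda_k$. Summing (17) gives $\sum_k\langle\mathbf m_k,u_k-u'\rangle\le\lambda_K/2+\kappa A$. Now apply (16) with $q_k=u_k-u'$.

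**(b)** Fix $j$ and omit it from the notation. Extend the recursion for $z_k$ to $k=K+1$, and let $a_k=\|u_k-z_k\|^2$. Since $u_{k+1}-z_{k+1}=(1-1/n_{k+1})(u_{k+1}-z_k)$,
$$\frac{\|u_{k+1}-z_k\|^2}{n_{k+1}}\le\|u_{k+1}-z_k\|^2-a_{k+1}.$$
Multiply by $\lambda_k$, apply (17) with $u'=z_k$, and sum:
$$\sum_k\lambda_k\frac{\|u_{k+1}-z_k\|^2}{n_{k+1}}\le\lambda_K+2\sum_k\langle\mathbf m_k,z_k-u_k\rangle+2\kappa A .$$
Summing (3) gives $\lambda_K^2=(A/\kappa)^2+c\sum_k\lambda_{k-1}^2p^k$. Dividing by $\lambda_K$, we get $\lambda_K\le A/\kappa+c\sum_k\lambda_{k-1}p^k$. Since $p^1=0$, averaging the previous display over $j$ yields
$$(1-c)\lambda_K\le2c\max_j\sum_k\langle\mathbf m_k,z_{k,j}-u_k\rangle+(\kappa^{-1}+2\kappa)A.\tag{18}$$

Each sum in (18) is at most $\sqrt KA$. Hence $\log(v_K/v_0)\lesssim1$. On the other hand, $v_K\ge v_0\prod_k(1+cp^k)$ and $cp^k\le1$, so $\sum_kcp^k\le2\log(v_K/v_0)$. Put $\Gamma=J\sum_kp^k$. For every $j$ we obtain
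$$\sum_kn_{k,j}\|z_{k,j}-z_{k-1,j}\|^2=\sum_k\frac{\|u_k-z_{k-1,j}\|^2}{n_{k,j}}\le\Gamma\lesssim H.\tag{19}$$
By (16), (a) and (19), replacing $\mathbf m_k$ by $g_k$ in (18) costs $\tilde O(c\sqrt HA)=\tilde O(A)$.

**(c)** If $c=0$, Cauchy–Schwarz and (a) give $M(u)\le T^2\sum_k\|u_{k+1}-u_k\|^2\lesssim\tau^2$.

Let $c>0$ and $z=(z_{k,j})_k$. Suppose first that $2^j\ge T$. Then $n_{k,j}\ge T$ for $k\ge2T$, so (19) gives $\sum_{k\ge2T}\|z_k-z_{k-1}\|^2\le\Gamma/T$. Bound the terms of $M(z)$ with $k<3T$ by one, and the others by Cauchy–Schwarz. This gives
$$M(z)\le2T+T\Gamma .$$
Suppose next that $2^j<2T$. Then (19) gives $\sum_k\|u_k-z_k\|^2\le2T\Gamma$, and the triangle inequality gives
$$\big|\sqrt{M(u)}-\sqrt{M(z)}\big|\le2\sqrt{2T\Gamma}.$$
Since $T<K$, some $j<J$ satisfies both conditions. Hence $M(u)\lesssim H\tau$. The two displays then give the same bound for every $j$.

**(d)** Convexity and $n_k\le n_{k-1}+1/2$ give, for $k\ge2$,
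$$n_k\chi(z_k)\le(n_k-1)\chi(z_{k-1})+\chi(u_k)\le(n_{k-1}-\tfrac12)\chi(z_{k-1})+\chi(u_k).$$
Sum over $k$, using $n_1=1$ and $z_1=u_1$. ∎

### E.3 Proof of Lemma 3

We use the following consequence of [18, Theorem 3.4]. Let a martingale in a Hilbert space start at zero and have increments of norm at most $a$. Suppose that the sum of their conditional second moments is at most $V$. Then its norm exceeds $t$ with probability at most $2\exp(-t^2/(2V+2at/3))$.

For a martingale with at most $K$ steps, stop just before this predictable sum exceeds $2^ia^2$, and take a union bound over $0\le i\le\lceil\log_2K\rceil$. With probability at least $1-\delta$, the final norm is
$$\tilde O(\sqrt V+a),\tag{20}$$
where $V$ now denotes the realized sum of conditional second moments.

Let $X_k=\Phi(z_{k-T},o_k)$, which is $\mathcal F_{k+1}$-measurable. Along each residue class of $k$ modulo $T+1$, the variables $X_k-\mathbb E[X_k\mid\mathcal F_{k-T}]$ are martingale differences. Given $\mathcal F_{k-T}$, the law of $o_k$ is within $1/K$ of the stationary law in total variation. So the conditional first and second moments of $X_k$ differ from their stationary values by $\tilde O(1/K)$. Apply (20) to each class with failure probability $\delta/(T+1)$, and add the bounds using Cauchy–Schwarz. ∎

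### E.4 Proof of Lemma 4

Apply Lemma 3 to $\Phi=\chi^2$, where $|\chi|\lesssim1$. Let $X$ and $\bar X$ be the resulting empirical and stationary sums. Since $\Phi^2\lesssim\Phi$, we have $|X-\bar X|\lesssim\sqrt{\tau\bar X}+\tau$. Considering the cases $\bar X\le\tau$ and $\bar X>\tau$ gives
$$|\sqrt X-\sqrt{\bar X}|\lesssim\sqrt\tau.\tag{21}$$

**(a)** This is (21). The $T$ omitted terms change each square root by $\tilde O(\sqrt\tau)$.

**(b)** Use (21) with $\chi=e(z_{k-T};x)$, and restore the omitted terms as in (a). Replacing $z_{k-T}$ by $z_k$ changes the empirical square root by at most $B\sqrt{M(z)}$. Now use Lemma 2(c) and $\tau\le\tau_c$.

**(c)** Lemma 3 with $\Phi=b_*(x)e(z_{k-T};x)$ gives a deviation of $\tilde O(b\sqrt{K\tau}+\tau)$. The omitted terms contribute $\tilde O(\tau)$. By (a) and Lemma 2(c), replacing $z_{k-T}$ by $z_k$ in the empirical sum costs at most
$$B\Big(\sum_kb_*(x_k)^2\Big)^{1/2}\sqrt{M(z)}\lesssim(b\sqrt K+\sqrt\tau)\sqrt{\tau_c}.$$

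**(d)** The summands are martingale differences of size $\tilde O(1)$, with conditional variances at most $B^2\sigma_*(x_k)^2$. Apply (20) and then (a).

A union bound over these $O(J)$ events changes only logarithmic factors. ∎
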